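\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}

\title{Safe Test-Time Blending of Batch Normalization Statistics:\\ Sharp Rates from Skewness and Kurtosis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study determines how much a Batch Normalization (BN) channel can gain by blending its training statistics with those of a test batch of size $m$.
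The weight is chosen from the data, and no shift of location and scale may raise the risk by more than a fixed multiple of $m^{-2}$.
When one weight is shared by the mean and the standard deviation, the best gain under small shifts has exact order $m^{-(5-\rho)/4}$.
Here $\rho$ is an explicit function of skewness and kurtosis, and the formula holds outside the single case $\rho=1$.
The exponent therefore varies continuously with the shape of the activations, and the Gaussian rate is $m^{-9/8}$.
Blending the mean alone gives the order $m^{-3/2}$.
For arbitrary functions of the BN statistics the best gain has order $1/(m\log m)$, and we find its sharp constant.
That constant is attained by rules which, for all large $m$, strictly dominate the best equivariant function of the test statistics under every shift.
\end{abstract}

\section{Introduction}
Batch Normalization (BN)~\citep{ioffe} standardizes each channel of a network with a mean and a standard deviation stored during training.
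Under distribution shift these two numbers become inaccurate, and test-time adaptation (TTA) methods blend them with the statistics of a test batch~\citep{schneider,you,lim}.
Kimura~\citep{kimura} studies the blend $\lambda\hat\mu_{P,n}+(1-\lambda)\hat\mu_{Q,m}$ by higher-order asymptotics and proposes a weight that balances bias, variance and skewness.
That weight depends on the unknown shift.
A fixed positive weight has unbounded risk under large shifts, so a reliable weight must be chosen from the batch itself.
This leads to our question: \emph{how much can a data-driven weight gain when the shift is small, if it must lose almost nothing whatever the shift, and does skewness affect the answer?}

We call a rule safe if no shift of location and scale raises its risk above that of the test statistics by more than $a/m^2$, for a fixed $a$.
The risk itself has order $1/m$, so this allowance is comparable to discarding a bounded number of test observations.
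Let $\kappa_3$ and $\kappa_4$ be the skewness and excess kurtosis of the test activations, and put
\begin{equation}
\rho=\frac{6+\kappa_4-\sqrt{(\kappa_4-2)^2+16\kappa_3^2}}{6+\kappa_4+\sqrt{(\kappa_4-2)^2+16\kappa_3^2}}. \label{eq:rho}
\end{equation}
We prove that the largest safe gain, averaged over shifts of size $O(m^{-1/2})$, has the following exact orders.
\begin{center}
\begin{tabular}{ll}
\hline
Class of rules & Largest safe gain\\
\hline
One weight, applied to the mean & $m^{-3/2}$\\
One weight, applied to both statistics ($\rho<1$) & $m^{-(5-\rho)/4}$\\
All functions of the BN statistics & $(m\log m)^{-1}$\\
\hline
\end{tabular}
\end{center}
The second line is the main result.
Skewness and kurtosis usually enter the coefficients of a risk expansion, but here they determine its exponent.

Improving an estimator near a point under a cap on its maximum risk is a classical problem~\citep{hodges,bickel,armstrong}, and the first line is a one-dimensional trade-off of that kind.
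For a normal mean with covariance $\Sigma$, Bock~\citep{bock} showed that spherically symmetric shrinkage can improve uniformly only if $\operatorname{tr}\Sigma$ exceeds twice the largest eigenvalue.
Matrix weights avoid this restriction in dimension at least three~\citep{berger,tan}.
For a BN channel, the ratio of the trace to the largest eigenvalue is $1+\rho\le2$.
Our main theorem quantifies what an arbitrary scalar weight can still achieve below Bock's threshold, and we know of no earlier rate of this form.

The closest work to the third line is that of Komaki~\citep{komaki06,komaki07}, who builds on the link between shrinkage and superharmonic functions~\citep{brown,stein81,levit}.
In Bayesian prediction, he showed that a Green function prior on a two-parameter model gains order $1/(m\log m)$ at its pole, and he obtained asymptotic domination in location-scale models.
The logarithmic order and the use of a Green function are thus due to him.
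For our estimation problem we add a converse over all rules, the sharp constant, and exact domination on the whole parameter space.
Exact domination does not follow from pointwise risk expansions, as noted in \citep[Section~4]{komaki06}.
For Gaussian data, the mere existence of an improvement goes back to Stein's method for the variance~\citep{stein64}.

\subsection{Practical Relevance of Theoretical Results}
Theorem~\ref{thm:one} limits every scheme that computes a channel's shared mixing weight from its BN statistics, whether by a test, a plug-in formula or a learned function.
It also supplies an explicit weight of optimal order, which depends on the activation law only through $\kappa_3$ and $\kappa_4$.
Comparison with Proposition~\ref{prp:mean} shows that adapting the standard deviation together with the mean improves the rate for every shape.
Theorem~\ref{thm:all} shows that sharing the weight is itself costly.
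It also shows that no safe channelwise rule removes a fixed fraction of the risk across a window of small shifts.

\section{Preliminary}
We consider one channel.
The test activations are $Y_j=\mu+\sigma Z_j$, $j=1,\dots,m$, where $\theta=(\mu,\sigma)\in\R\times(0,\infty)$ is unknown.
The $Z_j$ are i.i.d.\ from a fixed law $F$ with mean $0$ and variance $1$.
We assume that $F$ has all moments and that its support contains at least three points.
No density is required.
With $\kappa_3=\E Z^3$ and $\kappa_4=\E Z^4-3$, the matrix
\[
\Sigma=\operatorname{Cov}\Bigl(Z,\frac{Z^2-1}{2}\Bigr)
=\begin{pmatrix}1&\kappa_3/2\\ \kappa_3/2&(2+\kappa_4)/4\end{pmatrix}
\]
is positive definite.
Its eigenvalues $\nu_1\ge\nu_2$ satisfy $\nu_2/\nu_1=\rho$, and $\rho=1$ exactly when $(\kappa_3,\kappa_4)=(0,2)$.

The test statistics are $\hat\theta_Q=(\hat\mu_{Q,m},\hat\sigma_{Q,m})$, where $\hat\mu_{Q,m}$ is the sample mean and $\hat\sigma_{Q,m}^2=m^{-1}\sum_j(Y_j-\hat\mu_{Q,m})^2$.
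The stored statistics $\hat\theta_P=(\hat\mu_{P,n},\hat\sigma_{P,n})$, with $\hat\sigma_{P,n}>0$, are independent of the test batch.
We condition on them, so the training law $P$ and the training size $n$ are arbitrary.
After an affine change of units, $\hat\theta_P=e:=(0,1)$.

A \emph{rule} is a measurable function $\delta$ of $\hat\theta_Q$ with values in $\R^2$.
It may depend on $m$ and $F$.
Its risk is
\[
\cR(\theta,\delta)=\sigma^{-2}\,\E|\delta-\theta|^2 .
\]
Apart from the factor $\sigma^{-2}$, the loss is the squared Wasserstein distance between two normal laws, which was used for BN in \citep{schneider}.
The risk $r_m$ of $\hat\theta_Q$ does not depend on $\theta$.
A rule is \emph{$a$-safe} if
\[
\cR(\theta,\delta)\le r_m+a/m^2\qquad\text{for every }\theta\in\R\times(0,\infty).
\]
For fixed $H>0$, its \emph{gain} is
\[
G(\delta)=\frac1{\pi H^2}\int_{|h|\le H}\bigl\{r_m-\cR(e+h/\sqrt m,\delta)\bigr\}\,dh .
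\]
Let $G_m^{\rm all}$ be the supremum of $G$ over all $a$-safe rules.
Let $G_m^{\rm mean}$ and $G_m^{\rm one}$ be the suprema over $a$-safe rules of the respective forms
\[
\bigl(\lambda\hat\mu_{P,n}+(1-\lambda)\hat\mu_{Q,m},\ \hat\sigma_{Q,m}\bigr)
\qquad\text{and}\qquad
\lambda\hat\theta_P+(1-\lambda)\hat\theta_Q,
\]
where $\lambda=\lambda(\hat\theta_Q)\in[0,1]$.
These are the blends of \citep{kimura} and \citep{you} with a data-driven weight.

We use subscripts $\mu,\sigma$ for the coordinates of a vector in $\R^2$.
Write $\hat\theta_Q=\theta+\sigma\xi$, where $\xi=(\bar Z,s-1)$ and $s^2=m^{-1}\sum_j(Z_j-\bar Z)^2$.
The location-scale equivariant functions of $\hat\theta_Q$ are $\hat\theta_Q-\hat\sigma_{Q,m}b$ with $b\in\R^2$.
The best one, denoted by $\hat\theta_Q^*=\theta+\sigma\xi^*$, has $b=b_m:=\E[s\xi]/\E s^2$.
Let $r_m^*$ be its risk.
Since $1+\xi^*_\sigma=s\,\E s/\E s^2\ge0$, the normal equations give
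\begin{equation}
\E[(1+\xi^*_\sigma)\xi^*]=0,\qquad r_m-r_m^*=|b_m|^2\,\E s^2. \label{eq:normal}
\end{equation}

Throughout, $m$ is sufficiently large, $\ep=m^{-1/2}$, $\jb v=(1+|v|^2)^{1/2}$ and $N\sim\mathcal N(0,\Sigma)$.
The positive constants $c,C,K$ may change from line to line and do not depend on $m$ or $\theta$.
We fix a smooth even function $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.

\section{Main Results}
We first reduce upper and lower bounds on the gain to Gaussian calculations.
We then treat blends with one weight, and finally unrestricted rules.
All proofs are in Appendix~\ref{app}.

\subsection{Local Risk Analysis for BN TTA}
Put $\theta=e+\ep h$, $\hat\theta_Q=e+\ep y$ and $W=\xi/\ep$.
Then $\sigma=1+\ep h_\sigma$ and $y=h+\sigma W$.
For a rule $\delta=\hat\theta_Q+\ep g(y)$, define
\begin{equation}
\cG(h):=m\{r_m-\cR(\theta,\delta)\}=\E\bigl[|W|^2-|W+g(y)/\sigma|^2\bigr]. \label{eq:G}
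\end{equation}
The rule is $a$-safe exactly when $\cG\ge-a\ep^2$.
The two blends correspond to $g=-\lambda\,(y_\mu,0)$ and $g=-\lambda y$.

\begin{lemma}\label{lem:clt}
Every moment of $W$ is bounded in $m$.
If $f$ is $C^1$ and $|\nabla f(v)|\le A\jb v^K$, then
\begin{equation}
|\E f(W)-\E f(N)|\le C_KA\ep. \label{eq:clt}
\end{equation}
The same statements hold for $W^*=\xi^*/\ep$.
Moreover, $mb_m\to\bigl(\kappa_3/2,(\kappa_4-2)/8\bigr)$.
\end{lemma}

Call a positive function $p=p_m$ on $\R^2$ \emph{moderate} if $p(h+v)\le C\jb v^Kp(h)$ for all $h,v$.
For such a function, $\E[\jb N^jp(h+\tau N)]\asymp p(h)$ for fixed $j$ and bounded $\tau$.
The same holds with $W$ in place of $N$.

The next lemma gives all our upper bounds.
It follows Blyth's method of comparison with a Bayes rule~\citep{blyth,brown}, with the direction of the correction $g$ constrained.

\begin{lemma}\label{lem:upper}
Let $p$ be moderate and $C^1$, with $|\nabla p|\le Cp$.
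Let $\Pi(y)$ be a measurable family of orthogonal projections.
Put $\Omega=\{|y|\le3/(4\ep)\}$, $\tau=1+\ep y_\sigma$, and
\[
I=\int_\Omega\tau^3\,\frac{|\Pi(y)\Sigma\,\E\nabla p(y-\tau N)|^2}{\E p(y-\tau N)}\,dy,
\qquad J=\ep^2\int_\Omega p(y)\,dy .
\]
Every $a$-safe rule with $g(y)$ in the range of $\Pi(y)$ satisfies
\[
\int_{|h|\le H}\{\cG(h)+a\ep^2\}\,p(h)\,\sigma\,dh\le\bigl(\sqrt I+C\sqrt J\bigr)^2,
\]
where $C$ does not depend on the rule.
\end{lemma}

For the construction of blends we use an approximate form of Stein's identity~\citep{stein81}.

\begin{lemma}\label{lem:lower}
(i) Suppose that $|g(y)|\le|y|$ and that $g$ vanishes for $|y|>1/(4\ep)$.
Then $\cG(h)\ge-C\ep^3$ for $|h|\ge1/(2\ep)$.

(ii) Let $f$ be a $C^1$ vector field with $|f|+|Df|\le\omega$, where $\omega$ is moderate.
For $|h|\le1/(2\ep)$,
\[
\sigma^{-1}\E[W\cdot f(h+\sigma W)]=\E\bigl[\dv(\Sigma f)(h+\sigma N)\bigr]+O(\ep\,\omega(h)).
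\]
\end{lemma}

\subsection{Safe Blending with One Weight}
When only the mean is blended, the shape of the activations does not affect the rate.

\begin{proposition}\label{prp:mean}
For every $a>0$ and $H>0$, we have $G_m^{\rm mean}\asymp m^{-3/2}$.
\end{proposition}

The answer changes when the same weight also acts on the standard deviation.

\begin{theorem}\label{thm:one}
Fix $a>0$ and $H>0$, and let $\rho$ be given by Eq.~\eqref{eq:rho}.
If $\rho<1$, then
\[
G_m^{\rm one}\asymp m^{-(5-\rho)/4}.
\]
If $\rho=1$, then $G_m^{\rm one}\asymp(m\log m)^{-1}$.
The upper bounds also hold for weights with arbitrary real values.
The lower bounds are attained by an $a$-safe weight in $[0,1]$ that lowers the risk by at least the stated order at every $|h|\le H$.
\end{theorem}

Gaussian, Laplace and uniform activations have $\rho=1/2$, $4/5$ and $1/5$.
Their rates are $m^{-9/8}$, $m^{-21/20}$ and $m^{-6/5}$.
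At fixed kurtosis, increasing $|\kappa_3|$ lowers $\rho$ and reduces the safe gain by a power of $m$.

We now give the weight for $\rho<1$.
Let $y_1,y_2$ be the coordinates of $y$ in an orthonormal eigenbasis of $\Sigma$ belonging to $\nu_1,\nu_2$.
Put $L=m^{(1-\rho)/4}$ and
\begin{align*}
t(y)&=\bigl(y_1^2+\jb{y_2/L}^{2/\rho}\bigr)^{1/2},&
\Lambda(t)&=L^{-2}\bigl(2t^{-1-\rho}-t^{-2}\bigr)+L^{-4}t^{-2\rho},\\
w(y_2)&=\bigl(\jb{y_2}/L\bigr)^{1/2},&
\beta(y_2)&=\chi(y_2/L)\,(1+w)/\jb{y_2}.
\end{align*}
With small constants $c_0,c_1>0$, the weight is
\begin{equation}
\lambda=c_0(\lambda_0+c_1\lambda_1),\qquad
\lambda_0=\Lambda(t)\,\chi(16\ep t),\qquad
\lambda_1=\frac{\beta}{Lw}\,\chi\Bigl(\frac{y_1}{w}\Bigr). \label{eq:weight}
\end{equation}

The exponent has the following informal explanation.
By Stein's identity, the gain is a Gaussian average of $2\dv(\lambda\Sigma y)-\lambda^2|y|^2$.
A gain near the origin therefore creates a flux, which must be carried to distance $\sqrt m$ before the allowance can absorb it.
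With a scalar weight, this flux follows the curves $|y_2|\propto|y_1|^\rho$, which crowd around the first axis.
The term $\lambda_1$ first carries it along the second axis, through a strip no wider than the sampling noise, up to height $L$.
This stage has resistance of order $L$.
The term $\lambda_0$ then carries it outward through a much wider bundle of curves, with resistance of order $m^{(1-\rho)/2}/L$.
Our choice of $L$ balances the two.

The allowance can be removed by applying the equivariant correction before blending.

\begin{corollary}\label{cor:exact}
Let $\rho<1$.
There are data-driven weights $\lambda\in[0,1]$ such that $\delta=\lambda\hat\theta_P+(1-\lambda)\hat\theta_Q^*$ satisfies $\cR(\theta,\delta)<r_m$ for every $\theta$, and $G(\delta)\ge c\,m^{-(5-\rho)/4}$.
\end{corollary}

\begin{remark}
The analysis of the weight in Eq.~\eqref{eq:weight} uses $F$ only through Lemma~\ref{lem:clt}.
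Eq.~\eqref{eq:clt} remains true if $\Sigma$ is changed by $O(m^{-1/2})$, so it suffices to know $\kappa_3$ and $\kappa_4$ to that accuracy.
If training and test activations have the same shape, a training sample with $n\gg m$ provides this accuracy with probability tending to one.
\end{remark}

\subsection{Unrestricted Adaptation of BN Statistics}
A general rule can move the test statistics in any direction.
The shape then disappears from the rate and reappears in the constant.

\begin{theorem}\label{thm:all}
For every $a\ge0$ and $H>0$,
\[
G_m^{\rm all}=\frac{4\,(2+\kappa_4-\kappa_3^2)+o(1)}{H^2\,m\log m}.
\]
This value is attained by rules $\delta_m$ which, for all sufficiently large $m$, satisfy
\[
\cR(\theta,\delta_m)<r_m^*\le r_m\qquad\text{for every }\theta\in\R\times(0,\infty).
\]
\end{theorem}

The factor $2+\kappa_4-\kappa_3^2$ is the gap in Pearson's inequality between kurtosis and skewness.
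The result holds even for $a=0$, although the usual estimator of a two-dimensional normal mean is admissible~\citep{stein56}.
The reason is that the risk is governed by the operator $u\mapsto\sigma^{-1}\dv(\sigma\Sigma^2\nabla u)$.
After a linear change of variables, this is a multiple of the Laplacian of $\R^3$ in cylindrical coordinates, with $\sigma$ as the radius.
The stored statistics become a circle in $\R^3$, and our rule follows a smoothed Newtonian potential of that circle.

\begin{remark}
For Gaussian activations, $\hat\theta_Q$ is sufficient.
By the Rao--Blackwell theorem, the upper bound in Theorem~\ref{thm:all} then covers every estimator based on the full test batch.
\end{remark}

\section{Concluding Remarks}
\subsection{Comparison with Existing Empirical Observations}
Schneider et al.~\citep{schneider} use blending to reduce the estimation error of small batches, which is the effect studied here.
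You et al.~\citep{you} report good accuracy with constant weights of $0.7$ and $0.9$, and attribute it to compatibility between the stored statistics and the trained parameters.
Our loss does not measure that second effect.
Our results are also asymptotic, and they do not rank the three classes at any particular batch size.

\subsection{Broader Implications}
Channelwise safety guarantees can be summed over a layer, whatever the dependence between its channels.
The upper bounds do not apply to rules that pool information across channels.
Safety has been required over changes of location and scale with the shape held fixed.
Requiring it over further shapes preserves the upper bounds, but we do not claim that the rates remain attainable.

\subsection{Conclusion}
We obtained matching bounds on the safe gain from stored BN statistics for three classes of rules.
For the mean alone, the rate does not depend on the shape of the activations.
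For a shared weight, skewness and kurtosis determine the exponent.
For unrestricted rules, they determine the sharp constant.

\begin{thebibliography}{99}
\bibitem{armstrong} Armstrong, T.~B., Kline, P., and Sun, L. (2025). Adapting to misspecification. \emph{Econometrica}, 93.
\bibitem{berger} Berger, J.~O. (1976). Admissible minimax estimation of a multivariate normal mean with arbitrary quadratic loss. \emph{Ann. Statist.}, 4:223--226.
\bibitem{bickel} Bickel, P.~J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In \emph{Recent Advances in Statistics}, 511--528. Academic Press.
\bibitem{blyth} Blyth, C.~R. (1951). On minimax statistical decision procedures and their admissibility. \emph{Ann. Math. Statist.}, 22:22--42.
\bibitem{bock} Bock, M.~E. (1975). Minimax estimators of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 3:209--218.
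\bibitem{bonis} Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probab. Theory Related Fields}, 178:827--860.
\bibitem{brown} Brown, L.~D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.}, 42:855--903.
\bibitem{hodges} Hodges, J.~L. and Lehmann, E.~L. (1952). The use of previous experience in reaching statistical decisions. \emph{Ann. Math. Statist.}, 23:396--407.
\bibitem{ioffe} Ioffe, S. and Szegedy, C. (2015). Batch normalization: Accelerating deep network training by reducing internal covariate shift. In \emph{ICML}.
\bibitem{kimura} Kimura, M. (2025). Higher-order asymptotics of test-time adaptation for batch normalization statistics. arXiv preprint, May 2025.
\bibitem{komaki06} Komaki, F. (2006). Shrinkage priors for Bayesian prediction. \emph{Ann. Statist.}, 34:808--819.
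\bibitem{komaki07} Komaki, F. (2007). Bayesian prediction based on a class of shrinkage priors for location-scale models. \emph{Ann. Inst. Statist. Math.}, 59:135--146.
\bibitem{levit} Levit, B.~Ya. (1982). Minimax estimation and positive solutions of elliptic equations. \emph{Theory Probab. Appl.}, 27:563--586.
\bibitem{lim} Lim, H., Kim, B., Choo, J., and Choi, S. (2023). TTN: A domain-shift aware batch normalization in test-time adaptation. In \emph{ICLR}.
\bibitem{schneider} Schneider, S., Rusak, E., Eck, L., Bringmann, O., Brendel, W., and Bethge, M. (2020). Improving robustness against common corruptions by covariate shift adaptation. In \emph{NeurIPS}.
\bibitem{stein56} Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. In \emph{Proc. Third Berkeley Symp.}, 1:197--206.
\bibitem{stein64} Stein, C. (1964). Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean. \emph{Ann. Inst. Statist. Math.}, 16:155--160.
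\bibitem{stein81} Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 9:1135--1151.
\bibitem{tan} Tan, Z. (2015). Improved minimax estimation of a multivariate normal mean under heteroscedasticity. \emph{Bernoulli}, 21:574--603.
\bibitem{you} You, F., Li, J., and Zhao, Z. (2021). Test-time batch statistics calibration for covariate shift. arXiv:2110.04065.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof for Lemma~\ref{lem:clt}]
We have $|s-1|\le|s^2-1|$ and
\[
s^2-1=\frac1m\sum_j(Z_j^2-1)-\bar Z^2,\qquad s-1=\frac{s^2-1}{2}-\frac{(s-1)^2}{2}.
\]
By Rosenthal's inequality, $W$ has bounded moments, and it differs from $\ep\sum_j\bigl(Z_j,(Z_j^2-1)/2\bigr)$ by $O(\ep)$ in every $L^p$, $p<\infty$.

We use Theorem~1 of \citep{bonis}.
It states that, for i.i.d.\ centered vectors with identity covariance and finite fourth moment, the normalized sum of $m$ terms is within $O(m^{-1/2})$ of the standard normal law in quadratic Wasserstein distance.
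Hence $W$ and $N$ can be coupled with $\|W-N\|_2\le C\ep$.
The mean value theorem and the Cauchy--Schwarz inequality give Eq.~\eqref{eq:clt}.

Since $\E s^2=1-1/m$, we have $\E[s\xi_\mu]=\E[\xi_\mu\xi_\sigma]$ and $\E[s\xi_\sigma]=(\E\xi_\sigma^2-1/m)/2$.
The limit of $mb_m$ follows from $\E WW^\top\to\Sigma$.
Finally, $W^*-W=-sb_m/\ep$ is $O(\ep)$ in every $L^p$, which proves the claims for $W^*$.
\end{proof}

\begin{proof}[Proof for Lemma~\ref{lem:upper}]
Put $X(h)=\chi(8\ep|h|)$ and $\mathcal A=\{|\xi|\le1/4\}$.
Since $\cG+a\ep^2\ge0$, the left side of the claim is at most $\int\cG pX^2\sigma\,dh+CJ$.
The random variable in Eq.~\eqref{eq:G} is at most $|W|^2$.
This justifies exchanging the integrals, and it shows that $\mathcal A^c$ contributes at most $CJ$.

On $\mathcal A$, put $\tilde W=W/(1+\xi_\sigma)$.
For fixed $\xi$, the affine map $h\mapsto y$ sends the support of $X$ into $\Omega$, and
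\[
\tau=\sigma(1+\xi_\sigma),\qquad h=y-\tau\tilde W,\qquad dh/\sigma=dy/\tau .
\]
Write $\tilde\E$ for expectation given $\mathcal A$, and evaluate $p$ and $X$ at $y-\tau\tilde W$.
The contribution of $\mathcal A$ equals
\[
\mathbb P(\mathcal A)\int_\Omega\tilde\E\bigl[\{-2\tau\tilde W\cdot g(y)-|g(y)|^2\}\,pX^2\bigr]\frac{dy}{\tau}.
\]
Maximizing over $g(y)$ in the range of $\Pi(y)$ bounds this by
\begin{equation}
\int_\Omega\tau\,\frac{|\Pi\,\tilde\E[\tilde WpX^2]|^2}{\tilde\E[pX^2]}\,dy, \label{eq:bayes}
\end{equation}
with $0/0=0$.

Fix $y$, and let $\E'[\,\cdot\,]=\tilde\E[\,\cdot\,p]/\tilde\E p$, with $L^2$ norm $\|\cdot\|$.
Since $p$ is moderate, $\tilde W$ has bounded moments under $\E'$.
Let $\bar X=\E'X$.
Write $X^2=\bar X^2+(X-\bar X)(X+\bar X)$, and note that $X$ is $C\ep$-Lipschitz.
This gives
\[
|\Pi\E'[\tilde WX^2]|\le\bar X^2|\Pi\E'\tilde W|+\|\tilde W(X-\bar X)\|\,\|X+\bar X\|
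\le\|X\|\bigl(|\Pi\E'\tilde W|+C\ep\bigr).
\]
The fraction in Eq.~\eqref{eq:bayes} is therefore at most $(|\Pi\E'\tilde W|+C\ep)^2\,\tilde\E p$.

On $\mathcal A$ we have $|\tilde W-W|\le2\ep|W|^2$, and $\mathbb P(\mathcal A^c)$ is smaller than every power of $\ep$.
So Eq.~\eqref{eq:clt} also holds for the conditional law of $\tilde W$.
Together with Gaussian integration by parts, it gives
\[
\tilde\E p=(1+O(\ep))\,\E p(y-\tau N),\qquad
\E'\tilde W=-\frac{\tau\Sigma\,\E\nabla p(y-\tau N)}{\E p(y-\tau N)}+O(\ep).
\]
The last fraction is bounded, so the factor $1+O(\ep)$ can be absorbed into the term $C\ep$.
Minkowski's inequality bounds Eq.~\eqref{eq:bayes} by $(\sqrt I+C\sqrt J)^2$.
Enlarging $C$ absorbs the earlier terms $CJ$.
\end{proof}

\begin{proof}[Proof for Lemma~\ref{lem:lower}]
(i) If $g(y)\ne0$, then $\sigma|W|=|y-h|\ge|h|/2\ge|g(y)|$.
Since $\sigma\le3\ep|h|$, we also have $|W|\ge1/(6\ep)$.
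Hence $\cG(h)\ge-3\,\E[|W|^2;|W|\ge1/(6\ep)]\ge-C\ep^3$.

(ii) Here $\sigma\in[1/2,3/2]$.
Apply Eq.~\eqref{eq:clt} to $v\mapsto v\cdot f(h+\sigma v)$, and integrate by parts in the Gaussian expectation.
\end{proof}

\begin{proof}[Proof for Proposition~\ref{prp:mean}]
In Lemma~\ref{lem:upper}, let $\Pi$ project onto the $\mu$-axis, and take $p(h)=\jb{h_\sigma-\kappa_3h_\mu/2}^{-2}$.
Then $(\Sigma\nabla p)_\mu=0$, so $I=0$.
Also $J\le C\ep$, and $p\ge c$ on $|h|\le H$.
Thus $G_m^{\rm mean}\le C\ep/m$.

Conversely, take $\lambda=c_0\ep\chi(8\ep|y|)/\jb{y_\mu}$ with $0<c_0\le1$.
Then $g=-c_0f$, where $|f|+|Df|\le C\ep$ and
\[
\dv(\Sigma f)=\ep\chi(8\ep|y|)\jb{y_\mu}^{-3}+O(\ep^2).
\]
Lemma~\ref{lem:lower} gives $\cG\ge-Cc_0\ep^2-C\ep^3$ everywhere, and $\cG\ge cc_0\ep$ on $|h|\le H$.
For small $c_0$ the rule is $a$-safe.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:one}]
We use eigencoordinates and put $V(y)=\Sigma y/\nu_1=(y_1,\rho y_2)$.
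In Steps 1--4 we assume $\rho<1$, so that $L^{-2}=\ep^{1-\rho}$.

\emph{Step 1: the upper bound.}
Let $\Pi(y)$ project onto $\R y$, and define
\[
p=\frac1{1+q^2},\qquad q(h)=\frac{h_2}{L\jb{h_1}^\rho},\qquad B(h)=\frac1{L\jb{h_1}^{1+\rho}} .
\]
Both $p$ and $B$ are moderate, $|\nabla p|\le Cp$, and $p\ge c$ on $|h|\le H$.
Direct differentiation gives $V\cdot\nabla q=\rho q\jb{h_1}^{-2}$ and $|\nabla q|\le(|h_2|+\jb{h_1})B$.
Hence
\[
|V\cdot\nabla p|+|\nabla p|\le C\jb hB\,p .
\]
At $h=y-\tau N$ we have $y\cdot\Sigma\nabla p(h)=\nu_1V(h)\cdot\nabla p(h)+\tau N\cdot\Sigma\nabla p(h)$.
Taking expectations,
\[
|y\cdot\Sigma\,\E\nabla p(y-\tau N)|+|\E\nabla p(y-\tau N)|\le C\jb yB(y)p(y).
\]
Use the first term when $|y|\ge1$ and the second when $|y|<1$.
In both cases $|\Pi(y)\Sigma\,\E\nabla p(y-\tau N)|\le CB(y)p(y)$.
Since $\int p\,dy_2=\pi L\jb{y_1}^\rho$, we obtain
\[
I\le C\int B^2p\,dy\le\frac CL\int\jb{y_1}^{-2-\rho}dy_1\le\frac CL,
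\qquad J\le CL\ep^{1-\rho}=\frac CL .
\]
Lemma~\ref{lem:upper} gives $G(\delta)\le C/(mL)$ for every $a$-safe blend with a real-valued weight.

In Steps 2--4 we analyze the weight in Eq.~\eqref{eq:weight}.
Put $f_i(y)=\lambda_i(y)y$ and
\[
M=L^{-2}t^{-2}+L^{-4}t^{-2\rho}.
\]
We have $t\ge1$, $|\nabla t|\le Ct$ and $t(y+v)\le C\jb v^{1/\rho}t(y)$.
In particular, $M$ is moderate.
Fix $h$ with $|h|\le1/(2\ep)$.

\emph{Step 2: the term $\lambda_0$.}
Direct differentiation gives, for $t\ge1$,
\[
0\le V\cdot\nabla t\le t,\qquad\Lambda>0>\Lambda',\qquad(1+\rho)\Lambda+t\Lambda'=(1-\rho)M .
\]
Therefore $\dv(\Lambda(t)V)\ge(1-\rho)M$.
For $t\le1/\ep$ we have $L^{-2}\le t^{\rho-1}$, and so
\begin{equation}
\Lambda+t|\Lambda'|\le CL^{-2}t^{-1-\rho}. \label{eq:Lambda}
\end{equation}
For $t\ge1/(16\ep)$, both $M$ and $L^{-2}t^{-1-\rho}$ are $O(\ep^2)$.
Including the cutoff, we conclude that $\dv(\lambda_0V)\ge(1-\rho)M-C\ep^2$ on all of $\R^2$.

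Since $\jb y\le C(t+Lt^\rho)$, Eq.~\eqref{eq:Lambda} also yields
\[
|f_0|+|Df_0|\le C(L^{-2}t^{-\rho}+L^{-1}t^{-1})\le C\sqrt M .
\]
Apply Lemma~\ref{lem:lower}(ii), and absorb its error $C\ep\sqrt{M(h)}$ by Young's inequality.
This gives
\begin{equation}
\sigma^{-1}\E[W\cdot f_0(y)]\ge cM(h)-C\ep^2,\qquad\E|f_0(y)|^2\le CM(h). \label{eq:broad}
\end{equation}

\emph{Step 3: the term $\lambda_1$.}
On the support of $\lambda_1$ we have $L^{-1/2}\le w\le2$.
The support therefore lies in $\mathcal S=[-4,4]\times[-2L,2L]$, where $t\le C$ and $|y|\le C\jb{y_2}$.
On $\mathcal S$, we also have $|w'|\le w/\jb{y_2}$ and $\beta+|\beta'|\le C/\jb{y_2}$.
It follows that
\begin{equation}
|f_1|\le\frac{C}{Lw}\,\chi(y_2/L)\chi(y_1/w),\qquad|Df_1|\le\frac C{Lw^2}\le C. \label{eq:f1}
\end{equation}
In particular, $|f_1|+|Df_1|\le Ct^{-2}$ everywhere.
By Eq.~\eqref{eq:clt}, replacing $W$ by $N$ in $\E[W\cdot f_1(y)]$ or in $\E|f_1(y)|^2$ costs at most $C\ep t(h)^{-2}$.
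This is at most $CM(h)$, because $\ep\le L^{-2}$.

Let $\phi$ be the density of $h+\sigma N$, and define
\[
T(h)=\frac1L\iint\chi(z)\chi(y_2/L)\Bigl\{\jb{y_2}^{-3}+\frac1{2Lw}\Bigr\}\phi(wz,y_2)\,dz\,dy_2\ \ge0 .
\]
Substituting $y_1=wz$ and using Eq.~\eqref{eq:f1} gives $\int|f_1|^2\phi\le CT(h)$.
For the linear term, make the same substitution and use
\[
(\partial_2\phi)(wz,y_2)=\frac{d}{dy_2}\phi(wz,y_2)-w'z\,(\partial_1\phi)(wz,y_2).
\]
Integration by parts in $y_2$ gives
\begin{align}
\int\dv(\lambda_1V)\,\phi\,dy&=-\int\lambda_1V\cdot\nabla\phi\,dy\nonumber\\
&=\frac1L\iint\chi(z)\bigl\{\rho\,(y_2\beta)'\phi-\beta\,(w-\rho y_2w')\,z\,\partial_1\phi\bigr\}\,dz\,dy_2, \label{eq:narrowid}
\end{align}
where $\phi$ and $\partial_1\phi$ in the last line are evaluated at $(wz,y_2)$.

For the first term in braces, $(y_2/\jb{y_2})'=\jb{y_2}^{-3}$ and $(y_2w/\jb{y_2})'\ge1/(2Lw)$.
Hence
\[
(y_2\beta)'\ge\chi(y_2/L)\Bigl\{\jb{y_2}^{-3}+\frac1{2Lw}\Bigr\}-\frac CL\mathbf 1\{|y_2|\le2L\}.
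\]
For the second term, $|w-\rho y_2w'|\le w$ and $\beta w^2\le3/L$.
Since $\chi$ is even,
\[
\Bigl|\int\chi(z)\,z\,\partial_1\phi(wz,y_2)\,dz\Bigr|\le Cw\sup_{|y_1|\le4}|\partial_1^2\phi(y_1,y_2)| .
\]
The expression in Eq.~\eqref{eq:narrowid} is therefore at least
\[
\rho T(h)-\frac C{L^2}\int_{-2L}^{2L}\sup_{|y_1|\le4}\bigl(\phi+|\partial_1^2\phi|\bigr)\,dy_2 .
\]
For $y\in\mathcal S$ we have $t(h)\le C\jb{y-h}^{1/\rho}$.
By the rapid decay of $\phi$, the integrand is at most $Ct(h)^{-2}\jb{y_2-h_2}^{-2}$.
The subtracted term is thus at most $CM(h)$, and we have shown
\begin{equation}
\sigma^{-1}\E[W\cdot f_1(y)]\ge\nu_2T(h)-CM(h),\qquad\E|f_1(y)|^2\le C\{T(h)+M(h)\}. \label{eq:narrow}
\end{equation}

\emph{Step 4: combining the two terms.}
Let $c_0,c_1\le1$.
Then $0\le\lambda\le CL^{-1/2}\le1$.
On the support of $\lambda$ we have $|y_1|\le1/(8\ep)$ and $|y_2|\le L\ep^{-\rho}=o(1/\ep)$.
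So Lemma~\ref{lem:lower}(i) gives safety for $|h|\ge1/(2\ep)$.
For the remaining $h$, Eqs.~\eqref{eq:G}, \eqref{eq:broad} and \eqref{eq:narrow} give
\[
\cG\ge2c_0\bigl\{cM-C\ep^2+c_1\nu_2T-Cc_1M\bigr\}-Cc_0^2(M+T),
\]
with $c$ and $C$ independent of $c_0,c_1$.
Choose $c_1$ with $Cc_1\le c/2$, and then choose $c_0$ sufficiently small.
We obtain $\cG\ge c_0c_1\nu_2T-a\ep^2$, so the rule is $a$-safe.
For $|h|\le H$, integrating only over $|z|,|y_2|\le1$ gives $T(h)\ge c/L$.
Since $\ep^2=o(1/L)$, the risk falls by at least $c/(mL)$ at each such $h$.

\emph{Step 5: the case $\rho=1$.}
The upper bound follows from Theorem~\ref{thm:all}, whose proof is independent of this one.
For the lower bound, put $l=\log(1/\ep)$, $t=\jb y$, and
\[
\Lambda=l^{-1}(2t^{-2}-t^{-3})+l^{-2}t^{-2}\log t,\qquad M=l^{-1}t^{-3}+l^{-2}t^{-2}.
\]
Then $\Lambda>0>\Lambda'$ and $2\Lambda+t\Lambda'=M$.
Also $\Lambda+t|\Lambda'|\le Cl^{-1}t^{-2}$ for $t\le1/\ep$.
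The argument of Step 2 gives Eq.~\eqref{eq:broad} for $\lambda_0=\Lambda(t)\chi(16\ep t)$.
As in Step 4, $\lambda=c_0\lambda_0$ is $a$-safe for small $c_0$, and $\cG\ge c/l$ on $|h|\le H$.
\end{proof}

\begin{proof}[Proof for Corollary~\ref{cor:exact}]
Lemma~\ref{lem:lower} and Steps 2--4 above use only the properties of $W$ stated in Lemma~\ref{lem:clt}.
They therefore apply with $\hat\theta_Q^*,W^*,r_m^*$ in place of $\hat\theta_Q,W,r_m$.
By Eq.~\eqref{eq:normal} and Lemma~\ref{lem:clt},
\[
m^2(r_m-r_m^*)\to\kappa_3^2/4+(\kappa_4-2)^2/64 .
\]
This limit is positive when $\rho<1$.
Take any positive $a$ smaller than it.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:all}]
Note that $16\det\Sigma=4(2+\kappa_4-\kappa_3^2)$.

\emph{Step 1: the upper bound.}
In Lemma~\ref{lem:upper}, let $\Pi$ be the identity and let $p=u_0^2$, where
\[
u_0(h)=\log\Bigl(2+\frac1{\ep\jb{\Sigma^{-1}h}}\Bigr).
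\]
We have $u_0\ge\log2$ and $|\Sigma\nabla u_0|\le\jb{\Sigma^{-1}h}^{-1}$, so $p$ satisfies the hypotheses.
Rescaling by $\ep$ shows that $J=O(1)$.
By the Cauchy--Schwarz inequality,
\[
I\le4\int_\Omega\tau^3\,\E\jb{\Sigma^{-1}(y-\tau N)}^{-2}dy=8\pi\det\Sigma\,\log(1/\ep)+O(1).
\]
The equality holds because $\tau^3=1+O(\ep|y|)$ and the expectation is $\jb{\Sigma^{-1}y}^{-2}+O(\jb y^{-3})$.
On $|h|\le H$ we have $p\sigma\sim\log^2(1/\ep)$ uniformly.
Hence
\[
\int_{|h|\le H}\cG\,dh\le\frac{16\pi\det\Sigma+o(1)}{\log m},
\]
which is the required upper bound.

\emph{Step 2: the rule.}
From now on, $\xi$ and $W$ denote $\xi^*$ and $W^*$, and $x=\hat\theta_Q^*=\theta+\sigma\xi$.
Put $S=\E[(1+\xi_\sigma)WW^\top]$, so that $S\to\Sigma$.
By Gram--Schmidt orthogonalization, there is a unique matrix $A$ with second row $(0,1)$ and positive determinant such that $AS^2A^\top$ is a multiple $\varkappa$ of the identity.
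Then $\varkappa=\det A\det S$, and $(A,\varkappa)$ converges to the corresponding pair $(A_\infty,\varkappa_\infty)$ for $\Sigma$.

On $\R^3$, let $\psi(z)=\jb z^{-1}-\frac12\jb z^{-3/2}$.
The identity $\Delta\jb z^{-j}=j\jb z^{-j-4}\{(j-1)|z|^2-3\}$ and the divergence theorem give
\[
-\Delta\psi\asymp\jb z^{-7/2},\qquad\int_{\R^3}(-\Delta\psi)=4\pi,\qquad-\Delta\jb z^{-1/2}\asymp\jb z^{-5/2}.
\]
With $o_\varphi=(0,\cos\varphi,\sin\varphi)$, define
\[
U(z)=\jb z^{-1/2}+\frac1{2\ep}\int_{-\pi}^{\pi}\psi\Bigl(\frac{z-o_\varphi}{\ep}\Bigr)d\varphi,
\qquad z_\theta=\bigl(e+A(\theta-e),\,0\bigr),\qquad u(\theta)=U(z_\theta).
\]
The function $U$ is invariant under rotations about the first axis, and the second coordinate of $z_\theta$ is $\sigma$.
The cylindrical form of the Laplacian therefore gives
\begin{equation}
\dv(\sigma S^2\nabla u)=\varkappa\,\sigma\,\Delta U(z_\theta). \label{eq:cyl}
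\end{equation}
Fix a smooth compactly supported vector field $v$, to be chosen in Step 5.
Constants may depend on $v$.
The rule is
\[
\delta=x+x_\sigma k(x),\qquad
k(x)=2\ep^2x_\sigma S\nabla\log u(x)+\frac{\ep}{\log m}\,v\Bigl(\frac{x-e}{\ep}\Bigr).
\]

\emph{Step 3: domination for large $|h|$.}
On the closed half-plane $\sigma\ge0$, put
\[
d=\ep+|\theta-e|,\qquad\ell=\log(2+1/d),\qquad\eta=\frac{\ep}{\min(d,1)}=\max\Bigl(\ep,\frac1{1+|h|}\Bigr).
\]
Since $|z_\theta-o_\varphi|^2=|A(\theta-e)|^2+4\sigma\sin^2(\varphi/2)$, we have $\ep\jb{(z_\theta-o_\varphi)/\ep}\asymp d+|\varphi|$.
Also $\jb{z_\theta}\asymp1+d$.
Integrating in $\varphi$ gives, for $j=1,2,3$,
\begin{equation}
u\asymp\frac{\ell}{\sqrt{1+d}},\qquad|D^ju|\le\frac{C}{d^j\sqrt{1+d}},\qquad
-\Delta U(z_\theta)\ge\frac{c\sqrt\eta}{d^2\sqrt{1+d}}. \label{eq:ring}
\end{equation}
Thus $|D^j\log u|\le C/(\ell d^j)$.
Using $\sigma\le1+d$, we obtain
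\begin{equation}
|k|\le\frac{C\ep^2\sigma}{\ell d},\qquad|Dk|\le\frac{C\ep\eta}{\ell d},\qquad|D^2k|\le\frac{C\ep\eta}{\ell d^2}. \label{eq:k}
\end{equation}
The term containing $v$ obeys these bounds because $d\asymp\ep$ and $\ell\asymp\log m$ on its support.

We claim that, for every $\theta$ and every value of $\xi$,
\begin{equation}
\begin{aligned}
|k(x)-k(\theta)|&\le C\jb W^K\,\frac{\ep^2\eta\,\sigma}{\ell d},\\
|k(x)-k(\theta)-\sigma Dk(\theta)\xi|&\le C\jb W^K\,\frac{\ep^3\eta\,\sigma^2}{\ell d^2}.
\end{aligned}\label{eq:taylor}
\end{equation}
Suppose first that $|\xi|\le1/4$ or $\sigma|\xi|\le d/2$.
In either case $\sigma|\xi|\le\ep|W|+d/2$.
The segment from $\theta$ to $x$ lies in the closed half-plane, and along it the function $d$ is at least $d(\theta)/(2+2|W|)$.
Now $\eta$ and $\ell$ are nonincreasing in $d$, while $\eta d$ and $\ell d$ are nondecreasing.
So the derivative bounds in Eq.~\eqref{eq:k} grow along the segment by at most a factor $C\jb W^3$.
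Taylor's theorem gives Eq.~\eqref{eq:taylor}.

In the remaining case, $1/\ep\le4|W|$ and $d/\sigma\le2|W|$.
By Eq.~\eqref{eq:k}, the functions $|k|$ and $\sigma|Dk|$ are bounded, so the left sides of Eq.~\eqref{eq:taylor} are at most $C\jb W$.
Since $\eta\ge\ep$ and $\ell\le C/\ep$, the claim holds with $K=8$.

The loss of $\delta$ is $|\xi+(1+\xi_\sigma)k(x)|^2$.
Expand the square and insert Eq.~\eqref{eq:taylor}.
The term $\E[(1+\xi_\sigma)\xi]\cdot k(\theta)$ vanishes by Eq.~\eqref{eq:normal}.
By the definition of $S$, we obtain uniformly in $\theta$
\[
\cR(\theta,\delta)-r_m^*=2\ep^2\sigma\dv(Sk)(\theta)+|k(\theta)|^2+O\Bigl(\frac{\ep^4\sigma^2\eta}{\ell d^2}\Bigr).
\]
When $h$ is outside the support of $v$, the first two terms sum to $4\ep^4\sigma\dv(\sigma S^2\nabla u)/u$.
Eqs.~\eqref{eq:cyl} and \eqref{eq:ring} then give
\[
r_m^*-\cR(\theta,\delta)\ge\frac{\ep^4\sigma^2}{\ell d^2}\bigl(c\sqrt\eta-C\eta\bigr).
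\]
There is a constant $H_0$ such that, for all large $m$, this is positive whenever $|h|\ge H_0$.

\emph{Step 4: the limit for bounded $h$.}
Write $x=e+\ep y$ and $\delta=x+\ep g(y)$.
Substitute $\varphi=\ep z_3$ in the definition of $U$.
Locally uniformly in $y$, we find $u(x)=\log(1/\ep)+O(1)$ and
\[
\ep\nabla u(x)\to\Xi(y):=\frac12\int_\R\nabla_y\bigl[\psi(A_\infty y,z_3)\bigr]\,dz_3 .
\]
The second statement follows by dominated convergence, with bound $C\jb{z_3}^{-2}$.
Hence $(\log m)\,g\to4\Sigma\Xi+v$ locally uniformly.
Eq.~\eqref{eq:k} and $\ell d\ge\ep\log(1/\ep)$ give $(\log m)|g(y)|\le C\jb y^2$.
By Lemma~\ref{lem:clt} and Gaussian integration by parts, locally uniformly in $h$,
\begin{equation}
m\log m\,\{r_m^*-\cR(\theta,\delta)\}\to\gamma(h):=\gamma_0(h)-2\,\E\dv(\Sigma v)(h+N). \label{eq:limit}
\end{equation}
Here $\gamma_0(h)=\E q_0(h+N)$, where
\[
q_0(y)=-8\dv(\Sigma^2\Xi)(y)=4\varkappa_\infty\int_\R(-\Delta\psi)(A_\infty y,z_3)\,dz_3\asymp\jb y^{-5/2}.
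\]
The second equality uses $\int\partial_3^2\psi\,dz_3=0$.
Thus $\gamma_0$ is smooth, $\gamma_0\asymp\jb h^{-5/2}$, and
\[
\int_{\R^2}\gamma_0=\frac{16\pi\varkappa_\infty}{\det A_\infty}=16\pi\det\Sigma .
\]

\emph{Step 5: moving the gain into the window.}
Fix $\zeta\in(0,1/2)$.
Choose a smooth compactly supported $X_0$ with $0\le X_0\le1-\zeta$ and $\int X_0\gamma_0\ge(1-2\zeta)\int\gamma_0$.
Choose a smooth $\gamma_1\ge0$ supported in $|h|<H$ with $\int\gamma_1=\int X_0\gamma_0$.
The function $\gamma_1-X_0\gamma_0$ has compact support and integral zero.
It therefore equals $\dv\Psi$ for a smooth compactly supported field $\Psi$.

The fields $h\mapsto\E v(h+N)$, with $v$ smooth and compactly supported, are dense in the Schwartz space.
Indeed, Schwartz fields with compactly supported Fourier transform are dense, and each is the Gaussian convolution of a Schwartz field.
That field can in turn be approximated by compactly supported ones, and Gaussian convolution is continuous on the Schwartz space.

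Choose $v$ so that $-2\Sigma\,\E v(h+N)$ is close enough to $\Psi$ that their divergences differ by at most $\zeta\gamma_0/2$ everywhere.
This is possible because $\gamma_0\ge c\jb h^{-5/2}$.
Then
\[
\gamma\ge\gamma_1+\zeta\gamma_0/2>0,\qquad\int_{|h|\le H}\gamma\ge(1-2\zeta)\,16\pi\det\Sigma .
\]
By Eq.~\eqref{eq:limit}, for large $m$ we have $\cR(\theta,\delta)<r_m^*$ on $|h|\le H_0$.
Step 3 covers every other $\theta$.
Since $r_m^*\le r_m$, the rule is $0$-safe, and
\[
\liminf_{m\to\infty}\,m\log m\;G(\delta)\ge(1-2\zeta)\,\frac{16\det\Sigma}{H^2}.
\]
A diagonal choice with $\zeta\downarrow0$ gives the rules $\delta_m$ and completes the proof.
\end{proof}

\end{document}
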